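\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[margin=1.5in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cone}{cone}
\newcommand{\veb}{\mathbf{b}}
\newcommand{\ved}{\mathbf{d}}
\newcommand{\unit}{\mathbf{e}}
\newcommand{\veg}{\mathbf{g}}
\newcommand{\veu}{\mathbf{u}}
\newcommand{\vev}{\mathbf{v}}
\newcommand{\vex}{\mathbf{x}}
\newcommand{\vey}{\mathbf{y}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{Circuit Walks in Simple and 2-Level Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Circuit walks extend the edge walks of the simplex method by permitting steps through the interior of a polytope. Borgwardt and Viss gave three characterizations of the simple polytopes in which every circuit walk is an edge walk: by elementary cones, by symmetric inner cones, and as $(n,d)$-parallelotopes. In this paper, we give a short, self-contained proof of all three. We show that each of them says that the polytope is 2-level, meaning that every constraint takes at most two values on the vertices. Each implication then follows from a few lines of linear algebra. The proof also identifies the $(n,d)$-parallelotopes as the products of $d$ simplices, up to affine equivalence.
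\end{abstract}

\section{Introduction}

The simplex method moves between the vertices of a polytope along edges, and bounding the number of edges needed is a long-standing problem. \emph{Circuit walks} \cite{bfh} relax this problem by enlarging the set of permitted directions. It is natural to ask for which polytopes the relaxation gives nothing new.

We fix some notation. Let $P=\{\vex\in\R^n \colon A\vex=\veb,\ B\vex\le\ved\}$ be a polytope of positive dimension, and write $B_i$ for the rows of $B$. A nonzero vector $\veg\in\ker(A)$ is a \emph{circuit} if no nonzero $\vex\in\ker(A)$ has $\supp(B\vex)\subsetneq\supp(B\veg)$. Only the direction of a circuit matters here, so we do not normalize its length. Circuits depend on the representation of $P$. A representation is \emph{minimal} if its equations describe the affine hull of $P$ and its inequalities correspond bijectively to the facets.

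\begin{definition}[Circuit Walk]
A \textbf{circuit walk} is a sequence of points $\vey^{(0)},\dots,\vey^{(k)}$ of $P$, the first and last of which are vertices, such that each $\vey^{(i+1)}-\vey^{(i)}$ is a circuit and no step can be prolonged within $P$. It is an \textbf{edge walk} if each segment $[\vey^{(i)},\vey^{(i+1)}]$ is an edge of $P$. We call $P$ \textbf{ECW} if every circuit walk in $P$ is an edge walk.
\end{definition}

The ECW property defines the last class in a hierarchy introduced by Borgwardt and Viss \cite{bv}. Their main result, Theorems~5--7 of \cite{bv}, characterizes this property for \emph{simple} polytopes, in which each vertex lies on exactly $\dim(P)$ facets. It has since been applied to sign-compatible circuit walks \cite{bgkls}. The original proof, which is the only one we know of, has three substantial parts. An extremal argument treats polytopes with two vertices on no common facet, an induction on the distance from a parallelotope face counts the facets in general, and a case analysis shows that the resulting polytopes are ECW.

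Our proof needs none of these parts. Its starting point is that the first condition of \cite{bv}, read one constraint at a time, is the definition of a \emph{2-level polytope}. These polytopes are well studied \cite{bffmp,gpt}, but we have not seen them connected with this characterization. Once the connection is made, the other conditions can be compared with it directly. We assume only textbook facts on faces of polytopes \cite{z}.

\subsection*{Outline}

In Section~\ref{sec:results}, we state the characterizations (Theorems~\ref{thm:cones} and~\ref{thm:main}) and relate our arguments to earlier work. Their proofs are given in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Section~\ref{sec:proof3}, on which nothing else depends, shows by an example that simplicity cannot be dropped (Proposition~\ref{prop:example}).

\section{Results}\label{sec:results}

All properties that we consider are preserved by affine changes of coordinates. A polytope given by a minimal representation becomes full-dimensional once we choose coordinates on its affine hull. We may therefore assume that
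\[
P=\{\vex\in\R^n \colon B\vex\le\ved\}
\]
has dimension $n\ge1$ and that $B$ has no zero row. The \emph{slack} of the $i$-th constraint is the affine function $s_i(\vex)=\ved_i-B_i\vex$.

\begin{definition}[2-Level]
The polytope $P$, with its given representation, is \textbf{2-level} if every row $B_i$ takes at most two values on the vertices of $P$. Equivalently, for every $i$, each vertex either minimizes or maximizes $B_i\vex$ over $P$.
\end{definition}

\noindent For a minimal representation, this is the usual notion.

\subsection{Elementary Cones}

The \emph{inner cone} at a vertex $\vev$ is $I(\vev)=\cone(P-\vev)$, the set of directions that are feasible at $\vev$. The \emph{elementary cones} of $P$ are the closures of the regions into which the hyperplanes $B_i\vex=0$ cut $\R^n$. Our first theorem allows redundant constraints. The equivalence of a) and b) is Theorem~5 of \cite{bv}.

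\begin{theorem}\label{thm:cones}
For a full-dimensional, simple polytope $P=\{\vex\in\R^n \colon B\vex\le\ved\}$, the following are equivalent:
\begin{enumerate}[label=\alph*)]
\item $P$ is ECW.
\item The inner cone at every vertex of $P$ is an elementary cone.
\item $P$ is 2-level.
\end{enumerate}
\end{theorem}

\subsection{Symmetric Inner Cones and Products of Simplices}

For vertices $\veu$ and $\vev$, write $P^{uv}$ for the smallest face containing both, and set $I^{uv}(\veu)=\cone(P^{uv}-\veu)$ and $I^{uv}(\vev)=\cone(P^{uv}-\vev)$. The \emph{symmetric inner cone condition} requires that $I^{uv}(\veu)=-I^{uv}(\vev)$ for all vertices $\veu,\vev$. A \emph{$d$-parallelotope} is a polytope affinely equivalent to $[0,1]^d$.

\begin{definition}[$(n,d)$-Parallelotope \cite{bv}]\label{def:nd}
Let $1\le d\le n$. A polytope of dimension $n$ is an \textbf{$(n,d)$-parallelotope} if it has $n+d$ facets, the symmetric inner cone condition holds, and every vertex lies on a face that is a $d$-parallelotope.
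\end{definition}

In the next theorem, the equivalences of a) with c) and with e) are Theorems~6 and~7 of \cite{bv}.

\begin{theorem}\label{thm:main}
For a simple polytope $P$ of dimension $n$ with a minimal representation, the following are equivalent:
\begin{enumerate}[label=\alph*)]
\item $P$ is ECW.
\item $P$ is 2-level.
\item $P$ satisfies the symmetric inner cone condition.
\item For some $d$, $P$ is affinely equivalent to a product of $d$ simplices of positive dimension.
\item For some $d$, $P$ is an $(n,d)$-parallelotope.
\end{enumerate}
The number $d$ is the same in d) and e).
\end{theorem}

The implication from b) to d) is known. Every 2-level polytope is affinely equivalent to a $0/1$-polytope, and Kaibel and Wolff \cite{kw} showed that simple $0/1$-polytopes are products of simplices; see \cite[Theorem~4.1]{hps} for a recent proof. We do not use this result, since the 2-level case is immediate in the coordinates of Bohn et al.\ \cite[Lemmas~9 and~11]{bffmp}. Nor do we use the recognition of combinatorial products of simplices from their two-dimensional faces \cite{w,ym}.

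We close with a comment on degenerate polytopes. Our proof that 2-level polytopes are ECW (Lemma~\ref{lem:sufficient}) uses neither simplicity nor full dimension. It thus covers every $0/1$-polytope given in the form $\{\vex \colon A\vex=\veb,\ \vex\ge\zero\}$, including the fixed-size partition polytopes treated separately in \cite[Theorem~4]{bv}. The converse does require simplicity.

\begin{proposition}\label{prop:example}
There is a five-dimensional polytope, given by a minimal representation, that is ECW but not 2-level.
\end{proposition}

\section{Proof of Theorem~\ref{thm:cones}}\label{sec:proof1}

If $\vev$ is a vertex of a simple polytope $P$, the slacks of the $n$ facets through $\vev$, with any positive scaling, form an affine coordinate system $x_1,\dots,x_n$. We call these \emph{coordinates at $\vev$}. In these coordinates, $\vev=\zero$ and $I(\vev)=\R^n_{\ge0}$. The edges at $\vev$ point along the unit vectors $\unit_1,\dots,\unit_n$, and the faces through $\vev$ are obtained from $P$ by setting some coordinates to zero.

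We also need the standard description of circuits as lines; see \cite{r} or \cite[Lemma~1]{bv}. For $\veg\ne\zero$, let
\[
L(\veg)=\{\vex\in\R^n \colon B_i\vex=0 \text{ for all $i$ with } B_i\veg=0\}.
\]

\begin{lemma}\label{lem:line}
A vector $\veg\neq\zero$ is a circuit if and only if $L(\veg)=\R\veg$. In particular, every edge direction is a circuit.
\end{lemma}

\begin{proof}
The space $L(\veg)$ consists of the $\vex$ with $\supp(B\vex)\subseteq\supp(B\veg)$, so $\veg$ is a circuit if this space is a line. Otherwise, choose $i$ with $B_i\veg\ne0$, which exists because $P$ is bounded. As $\dim L(\veg)\ge2$, some nonzero $\vex\in L(\veg)$ has $B_i\vex=0$, and so $\veg$ is not a circuit. The last claim holds because the rows that are tight along an edge have rank $n-1$. \qed
\end{proof}

The next two lemmas compare the 2-level and ECW properties.

\begin{lemma}\label{lem:sufficient}
If $P$ is 2-level, then $P$ is ECW.
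\end{lemma}

\begin{proof}
Let $\veg$ be a circuit that is feasible at a vertex $\vev$. Since $P$ is 2-level, each set $\{\vex\in P \colon B_i\vex=B_i\vev\}$ is a face. By Lemma~\ref{lem:line}, the intersection of these faces over all $i$ with $B_i\veg=0$ is the segment $P\cap(\vev+\R\veg)$, which is therefore an edge. The maximal step from $\vev$ along $\veg$ traverses this edge and ends at a vertex, where the same argument applies. \qed
\end{proof}

\begin{lemma}\label{lem:necessary}
If $P$ is simple and ECW, then $P$ is 2-level.
\end{lemma}

\begin{proof}
Suppose that a vertex $\vev$ neither minimizes nor maximizes $B_i\vex$. In coordinates at $\vev$, the row $B_i$ then has entries of both signs. After renumbering and rescaling the coordinates, $B_i\unit_1=1$ and $B_i\unit_2=-1$. Let $\veg=\unit_1+\unit_2$. Every $\vex\in L(\veg)$ satisfies $x_3=\dots=x_n=0$ and $B_i\vex=0$, hence $x_1=x_2$. So $\veg$ is a circuit by Lemma~\ref{lem:line}. It is feasible at $\vev$, and the maximal step along it does not follow an edge.

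This step extends to a circuit walk, as in the proof of \cite[Theorem~2]{bv}. Indeed, a point that is not a vertex lies in the relative interior of a face $F$ of positive dimension, and a maximal step parallel to an edge of $F$ takes it to a proper face of $F$. Repeating this leads to a vertex. Thus $P$ is not ECW. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:cones}]
Lemmas~\ref{lem:sufficient} and~\ref{lem:necessary} show that a) and c) are equivalent. The cone $I(\vev)$ is full-dimensional and is defined by some of the inequalities $B_i\vex\le0$. It is therefore elementary exactly when no row $B_i$ takes both signs on it. As $I(\vev)=\cone(P-\vev)$, this says that $\vev$ minimizes or maximizes each row over $P$. So b) and c) are equivalent. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof2}

Throughout this section the representation is minimal, so each slack vanishes on a facet. When $P$ is 2-level, we scale the constraints so that every slack takes the values $0$ and $1$ on the vertices. Then $0\le s_i\le1$ on $P$.

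We first show that in this case each face $P^{uv}$ is centrally symmetric. The same phenomenon is known for permutation polytopes \cite{bhnp}.

\begin{lemma}\label{lem:reflection}
If $P$ is 2-level, then $P$ satisfies the symmetric inner cone condition.
\end{lemma}

\begin{proof}
The face $P^{uv}$ is cut out of $P$ by the equations $s_i=0$ for those $i$ with $s_i(\veu)=s_i(\vev)=0$. For $\vex\in P^{uv}$, consider
\[
s_i(\veu+\vev-\vex)=s_i(\veu)+s_i(\vev)-s_i(\vex).
\]
This is zero if $s_i(\veu)=s_i(\vev)=0$, and it is at least $1-s_i(\vex)\ge0$ otherwise. Hence the involution $\vex\mapsto\veu+\vev-\vex$ maps $P^{uv}$ onto itself. Thus $P^{uv}-\veu=-(P^{uv}-\vev)$, and taking cones gives the claim. \qed
\end{proof}

For the converse, we use the symmetry to move an edge direction to a vertex of a given facet, where its effect on the slack is evident.

\begin{lemma}\label{lem:transfer}
If $P$ is simple and satisfies the symmetric inner cone condition, then $P$ is 2-level.
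\end{lemma}

\begin{proof}
Let $F$ be a facet with slack $s$, and let $\vev\notin F$ be a vertex. It suffices to show that $\vev$ maximizes $s$. In coordinates at $\vev$, write $s(\vex)=s(\vev)+\sum_j c_jx_j$. Since $P\subseteq\R^n_{\ge0}$, we need only show that each $c_j\le0$.

The facet $x_j=0$ contains $\vev$, so it differs from $F$. Hence $F$ has a vertex $\veu$ with $u_j>0$. Then $x_j$ is not among the coordinates set to zero on $P^{uv}$, and so
\[
\unit_j\in I^{uv}(\vev)=-I^{uv}(\veu).
\]
Thus $\veu-\varepsilon\unit_j\in P$ for some $\varepsilon>0$. As $s(\veu)=0$, we obtain $0\le s(\veu-\varepsilon\unit_j)=-\varepsilon c_j$. \qed
\end{proof}

Finally, a simple 2-level polytope can be read off from one vertex and its neighbors.

\begin{lemma}[cf.\ \cite{bffmp,kw}]\label{lem:product}
If $P$ is simple and 2-level and has $n+d$ facets, then $P$ is affinely equivalent to a product of $d$ simplices of positive dimension.
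\end{lemma}

\begin{proof}
Use the scaled slacks as coordinates at a vertex $\vev$. All vertices have $0/1$ coordinates, so the neighbors of $\vev=\zero$ are $\unit_1,\dots,\unit_n$. Let $F_1,\dots,F_d$ be the facets that miss $\vev$, and put $S_k=\{j \colon \unit_j\in F_k\}$. The slack of $F_k$ is $1$ at $\zero$ and is $0$ or $1$ at each $\unit_j$, so it equals $1-\sum_{j\in S_k}x_j$. It is not constant, so $S_k\neq\emptyset$. Hence
\[
P=\Big\{\vex\in\R^n_{\ge0} \colon \sum_{j\in S_k}x_j\le1 \text{ for } k=1,\dots,d\Big\}.
\]
The vertex $\unit_j$ lies on $n-1$ of the coordinate facets, and thus, by simplicity, on exactly one $F_k$. So $S_1,\dots,S_d$ partition $\{1,\dots,n\}$, and the displayed set is a product of $d$ simplices. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Statements a), b), and c) are equivalent by Theorem~\ref{thm:cones} and Lemmas~\ref{lem:reflection} and~\ref{lem:transfer}. Lemma~\ref{lem:product} shows that b) implies d), and e) implies c) by Definition~\ref{def:nd}.

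It remains to deduce e) from d), with the same $d$. A product of $d$ simplices of positive dimensions $n_1,\dots,n_d$ has $\sum_k(n_k+1)=n+d$ facets. Each of its vertices lies on a product of $d$ edges, one from each factor, and this face is a $d$-parallelotope. Up to scaling, its slacks are the barycentric coordinates of the factors. So it is 2-level, and Lemma~\ref{lem:reflection} gives the symmetric inner cone condition. \qed
\end{proof}

\section{Proof of Proposition~\ref{prop:example}}\label{sec:proof3}

We show that the five-dimensional polytope
\[
Q=\{(\vex,\vey)\in[0,1]^3\times[0,1]^3 \colon x_1+x_2+x_3=y_1+y_2+y_3\ge1\}
\]
has the required properties. Write $t$ for the common value of the two sums.

\begin{proof}[of Proposition~\ref{prop:example}]
Each of the thirteen inequalities is the only tight one at some point of $Q$, so the representation is minimal. For $t\ge1$, take all coordinates equal to $\frac13$. For the bounds on $x_1$, take $\vey=(\frac12,\frac12,\frac12)$ and $\vex=(0,\frac34,\frac34)$ or $\vex=(1,\frac14,\frac14)$. The other bounds follow by symmetry. The $0/1$ points of $Q$ are vertices, and $t$ takes the values $1,2,3$ on them. So $Q$ is not 2-level.

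Let $\veg$ be a circuit. If $\veg$ has two nonzero entries in the same block of three coordinates, then the difference of the corresponding unit vectors preserves both sums. By Lemma~\ref{lem:line}, applied in the affine hull of $Q$, the circuit $\veg$ is a multiple of this difference. Otherwise, the equation forces $\veg$ to be a multiple of some $(\unit_i,\unit_j)$. In both cases, we may scale $\veg$ so that it has exactly two nonzero entries, each $\pm1$, and changes $t$ by $0$ or $\pm1$.

If $\veg$ is feasible at a $0/1$ point, the maximal step therefore adds exactly $\veg$ and ends at another $0/1$ point. Four coordinates stay at their bounds. Together with the equation, they define a one-dimensional face, so the step traverses an edge. Since edge directions are circuits and the graph of $Q$ is connected, all vertices of $Q$ are $0/1$ points. Hence $Q$ is ECW. \qed
\end{proof}

\end{document}
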